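# Mutual Benefits at Zero Leakage: Sharp Exponents for Federated Mean Estimation under Reconstruction Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational data owners join a federation only if the accuracy they gain outweighs the privacy they lose. Tsoy et al. (2024) studied this balance for Bayesian mean estimation, measuring privacy by how well an observer can reconstruct the data. For protocols that add Gaussian noise, collaboration fails once the local data are informative enough. We ask whether the failure is due to the privacy loss or to the protocols. First, we show that for all parameters some protocol strictly benefits every client and leaks nothing. We then prove that, with exactly zero leakage, the clients can come exponentially close to the accuracy of pooled data. We determine the optimal exponent over all interactive protocols. It is governed by the interquartile range of the Gaussian distribution. Finally, if the clients tolerate enough leakage, we show that the most accurate mutually beneficial protocol has a larger exponent, governed by the full width at half maximum.

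## 1 INTRODUCTION

Federated learning (FL) lets several organizations learn from each other's data by exchanging messages. The same messages help an observer to reconstruct those data. The usual defense is noise, which degrades the messages for the observer and the participants alike.

Tsoy et al. (2024) asked when a protocol can nevertheless leave every client better off than training alone. One of their models is Bayesian mean estimation with a privacy loss based on reconstruction error. There they found that Gaussian noise makes collaboration unprofitable both when the local data are very weak and when they are very strong.

However, a client has something that the observer lacks. Its own data are correlated with everybody else's, and it can use them to decode messages. This raises a question: *how much of the benefit of collaboration is available with no reconstruction leakage at all?*

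**Contributions** We keep the data model, losses and utilities of Tsoy et al. (2024), and allow arbitrary interactive protocols over a public channel. Let $N$ be the number of clients and $\rho/\tau$ the ratio of local precision to prior precision.

- Some benefit is always available at zero leakage. As $\rho/\tau\to0$, the best achievable share of the pooled benefit is asymptotic to $2(\rho/\tau)^2$ (Section 4).
- Our main result concerns $\rho/\tau\to\infty$. The least excess error of a zero-leak protocol, relative to pooling the data, is
$$\exp\Big(-(2q^2+o(1))\,\frac{N-1}{N}\,\frac{\rho}{\tau}\Big),$$
where $q\approx0.6745$ is the upper quartile of the standard normal law. No protocol has a better exponent for total utility (Section 5).
- For clients who value accuracy enough, the most accurate mutually beneficial protocol has $\ln16\approx2.77$ in place of $2q^2\approx0.91$ (Section 6).

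## 2 RELATED WORK

**Accuracy-Privacy Trade-off in FL** The closest work is Tsoy et al. (2024), whose results on the reconstruction loss concern one round of messages with additive Gaussian noise. Recent work studies optimal accuracy under differential privacy, both in FL (Auddy et al., 2026) and in Bayesian estimation (Chen et al., 2026). Those results do not constrain our protocols, which are not differentially private.

**Distortion-Based Secrecy** Measuring secrecy by an eavesdropper's distortion goes back to Yamamoto (1997), and such secrecy is known to need very little shared key (Schieler and Cuff, 2012; Song et al., 2013; Tsai et al., 2017). In particular, Agarwal et al. (2018) force maximal squared error on a symmetric source by flipping its sign according to one shared bit. They also shift points near the origin, which lie close to their mirror images. We use both ideas. Asoodeh et al. (2016) study privacy filters under mean-squared-error criteria.

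Our problem differs in three respects. The clients share no key, every client is both a sender and a receiver, and we prove matching bounds over all interactive protocols.

**Key Agreement and Interaction** Correlated observations can replace a key (Maurer, 1993; Ahlswede and Csiszár, 1993). In the one-shot scheme of Li and Anantharam (2018), one party publishes a list containing its observation and the other reports whether it can decode. Our basic protocol has this form, with an erasure option as in Forney (1968). They optimize key length, whereas we optimize an error exponent while keeping the observer's posterior mean exactly zero. Our lower bounds use the cut-and-paste principle of communication complexity (Bar-Yossef et al., 2004). Decompositions into two-point laws of mean zero are classical; see Pinelis (2009).

## 3 GENERAL FRAMEWORK

The model is that of Tsoy et al. (2024, Section 4.3). A parameter $\mu$ is drawn from $\mathcal N(0,1/\tau)$. Each of $N\ge2$ clients holds $n$ conditionally independent samples $x_i^j\sim\mathcal N(\mu,\sigma^2)$, with average $\bar x_i$. We write $\rho=n/\sigma^2$.

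### 3.1 Federated Learning Protocol

Each client has an independent private random seed. A *protocol* is a finite sequence of broadcasts. The earlier messages determine the next speaker, whose message is a Borel function of its data, its seed and the earlier messages. The transcript $T$ is public. There are no private channels, shared secrets or computational assumptions.

The *Gaussian protocols* of Tsoy et al. (2024) are the special case where client $i$ broadcasts $\bar x_i+\mathcal N(0,\alpha_i^2)$. For these, put $\beta_i=1/(1/\rho+\alpha_i^2)$ and $\Gamma=\sum_i\beta_i$.

### 3.2 Clients' Evaluations

**Accuracy Loss** Let $\mathrm{err}_i^2$ be the least mean squared error for $\mu$ given $T$ and client $i$'s data and seed. It is $1/(\rho+\tau)$ without communication and $1/(N\rho+\tau)$ with pooled data. We define the *gain* and the *excess error* by
$$g_i=\frac1{\rho+\tau}-\mathrm{err}_i^2,\qquad \mathrm{ex}_i=\mathrm{err}_i^2-\frac1{N\rho+\tau}.$$
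Both are nonnegative. Their sum $g^*$ is the gain from pooling.

**Privacy Loss** The squared leak is the reduction in the observer's optimal reconstruction error:
$$\mathrm{leak}_i^2=\frac1n\sum_{j=1}^n\mathbb E\big[\mathbb E[x_i^j\mid T]^2\big].$$
A protocol is *zero-leak* if $\mathrm{leak}_i=0$ for all $i$.

### 3.3 Clients' Utilities and Rationality

Client $i$ has utility $u_i=-\mathrm{leak}_i^2-\lambda_i\mathrm{err}_i^2$, with $\lambda_i>0$. A protocol is *mutually beneficial* if no client prefers training alone, that is, if
$$\mathrm{leak}_i^2\le\lambda_i g_i\quad\text{for all } i.\tag{1}$$
Every zero-leak protocol is mutually beneficial. No protocol gives client $i$ more than $u_i^*=-\lambda_i/(N\rho+\tau)$.

### 3.4 Server's Objectives

The server either maximizes total utility or minimizes the largest client error, subject to (1). In the second case we use the clients' errors and not the server's, since in our protocols the clients learn much more than the server.

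## 4 FEASIBILITY OF COLLABORATION

For Gaussian protocols, the formulas of Tsoy et al. (2024) give
$$\mathrm{leak}_i^2\ge\frac{\Gamma}{\tau(\Gamma+\tau)},\qquad g_i\le\frac{\Gamma}{(\rho+\tau)(\Gamma+\rho+\tau)}.$$
So a single client with $\lambda_i\le1+\rho/\tau$ blocks every informative Gaussian protocol. General protocols have no such threshold. In the *magnitude protocol*, each client broadcasts $|\bar x_i|$.

**Theorem 4.1** (Proof in Appendix B.1). *For all $N\ge2$ and $\rho,\tau>0$, the magnitude protocol is zero-leak and has $g_i>0$ for all $i$.*

When the data are weak, this simple protocol is the best zero-leak protocol to first order.

**Theorem 4.2** (Proof in Appendix B.2). *Fix $N$ and let $\rho/\tau\to0$. Then*
$$\sup_{\text{zero-leak}}\ \frac{g_i}{g^*}=2(\rho/\tau)^2+O\big((\rho/\tau)^3\big).$$
*The magnitude protocol attains this value for all clients, up to the error term.*

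With weak data, therefore, almost all of the benefit must still be paid for in privacy.

## 5 OPTIMAL PROTOCOLS FOR UTILITY

With strong data, Gaussian protocols offer nothing better than training alone, which falls short of $u_i^*$ by order $1/\rho$. General protocols close this gap exponentially fast. Let $q$ be the upper quartile of $\mathcal N(0,1)$.

**Theorem 5.1** (Proof in Appendix B.5). *Fix $N\ge2$, $\tau$ and $\lambda_1,\dots,\lambda_N>0$, and let $\rho\to\infty$. Then both*
$$\inf_{\text{zero-leak}}\ \max_i\mathrm{ex}_i\qquad\text{and}\qquad\inf_{\text{all protocols}}\ \sum_i(u_i^*-u_i)$$
*are of the form*
$$\exp\Big(-(2q^2+o(1))\,\frac{N-1}{N}\,\frac\rho\tau\Big).$$

In particular, neither the participation constraints nor exactly zero leakage costs anything in the exponent of total utility.

To explain the result, rescale the averages $\bar x_k$ to standard normal variables $X_k$. Their pairwise correlation is $r=\rho/(\rho+\tau)$. A *list with gap $\Delta$* for $X_1$ is a random finite set $L\ni X_1$, with points at least $\Delta$ apart, such that $\mathbb E[X_1\mid L]=0$. Each point carries a label $K\in\{\pm1\}$ determined by its rank in $L$.

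> **Algorithm 1: List protocol** (gap $\Delta$, tolerance $0<\delta<\Delta/4$)
>
> 1. Client 1 draws $L$ given $X_1$ and broadcasts it.
> 2. Each client $k\ge2$ finds the point $\hat X_k\in L$ nearest to $X_k$. It raises a public alarm if $|X_k-\hat X_k|>\delta$.
> 3. If there is an alarm, every client broadcasts $X_k$. Otherwise each client $k\ge2$ broadcasts $K(\hat X_k)\,(X_k-r\hat X_k)$.

The label acts as a one-bit key, and a wider gap makes it more reliable. To hide the last messages, the key must be unbiased given $L$, so no point of $L$ may have posterior probability above $1/2$. The interval $(-\Delta/2,\Delta/2)$ contains at most one point of $L$, so its prior probability is at most $1/2$. This limits $\Delta$ to the interquartile range $2q$. We show that this gap can be approached, and that every protocol obeys the same limit.

Algorithm 1 alone is not enough. Its alarms leak, and they are exponentially more frequent than its errors. We cancel their leakage using rare configurations in which all the data lie far in the tails. In these configurations the clients first exchange their data by magnitudes. They then act out a fake run of Algorithm 1, whose law is chosen to return the observer's posterior mean exactly to zero.

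## 6 OPTIMAL PROTOCOLS FOR ACCURACY

Constraint (1) permits a squared leak of order $1/\rho$. A server that cares only about accuracy can spend this allowance on a biased key, which permits a wider gap.

**Theorem 6.1** (Proof in Appendix B.6). *Fix $N\ge2$, $\tau$ and $\lambda_1,\dots,\lambda_N>2-4/\pi\approx0.73$, and let $\rho\to\infty$. Then*
$$\inf_{\text{mutually beneficial}}\ \max_i\mathrm{ex}_i=\exp\Big(-(\ln16+o(1))\,\frac{N-1}N\,\frac\rho\tau\Big).$$
*The lower bound holds for all positive $\lambda_i$.*

The optimal gap is now $2\sqrt{2\ln2}$, the full width at half maximum of the normal density. The same proofs show that the accuracy-privacy frontier has two plateaus.

**Corollary 6.2** (Proof in Appendix B.6). *Require $\mathrm{leak}_i^2\le\ell(\rho)$ for all $i$. The optimal constant in the exponent is $2q^2$ if $0\le\ell=o(1/\rho)$, and $\ln16$ if $1/\rho\le\ell=o(1)$.*

## 7 DISCUSSION

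Under the reconstruction loss, the breakdown of collaboration for well-informed clients is a property of additive Gaussian noise. With general protocols, accuracy and privacy conflict only by an exponentially small amount, whose exponent we have determined.

The results are also a caution about the loss itself. A zero-leak transcript cannot improve the observer's squared error, yet it can narrow the local averages down to a short list. Appendix C shows how to exclude such protocols. If leakage is measured against an observer who knows $\mu$, then Gaussian protocols are exactly optimal among all interactive ones.

**Future work** Our zero-leak protocol is asymptotic and relies on a fixed-point theorem, so an explicit version would be useful. We do not know the optimal exponent for one-round protocols. We also leave open the exponent in Theorem 6.1 for small $\lambda_i$, which lies between our two constants.

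# Supplementary Material

Appendix A fixes notation and recalls standard facts. Appendix B proves the results of the main text. Appendix C treats an observer who knows $\mu$.

## A BACKGROUND

**Normalization** Put
$$s=1+\frac\rho\tau,\quad r=1-\frac1s,\quad v=\frac1\tau+\frac1\rho,\quad X_k=\frac{\bar x_k}{\sqrt v},\quad S=\sum_kX_k,\quad \psi(\Delta)=\frac{N-1}{2N}\Delta^2.$$
Then $X_k=\sqrt r\,Z_0+Z_k/\sqrt s$ for independent standard normals $Z_0,\dots,Z_N$. In particular,
$$\mathbb P(|X_k-X_1|\ge t)\le2e^{-st^2/4}.\tag{2}$$
The density of $X$ is proportional to $\exp\big(-\frac s2\|x\|^2+\frac J2(\sum_kx_k)^2\big)$, where $J=s^2r/(1+Nsr)<s/N$.

We write $\varphi$ for the standard normal density and $\mathrm{mmse}(V\mid\cdot)=\mathbb E\operatorname{Var}(V\mid\cdot)$. The letter $C$ denotes constants independent of $s$. From Appendix B.3 on, $s$ is sufficiently large.

**Rectangle property** The residuals $x_i^j-\bar x_i$ are independent across clients and independent of $(\mu,X)$, so we count them as part of the seeds. If the clients' inputs are independent, they remain independent given $T$. This follows by induction, since each message depends only on one input and the past.

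The density of $X$ is a product density times $e^{JS^2/2}$. Hence the posterior law of $X$ and the seeds, given $T$, is a product measure over clients times $e^{JS^2/2}$. In particular, given $(T,X_i)$, client $i$'s seed carries no information about $X$. Since $\mathbb E[\mu\mid X]=\sqrt c\,S$ with $c=v\rho^2/(N\rho+\tau)^2$, we obtain
$$\mathrm{ex}_i=c\cdot\mathrm{mmse}(S\mid T,X_i),\qquad \mathrm{leak}_i^2\ge v\,\mathbb E\big[\mathbb E[X_i\mid T]^2\big].\tag{3}$$
The inequality is Jensen's. It is an equality for protocols that ignore the residuals, as all our constructions do. Both $c$ and $v$ have positive limits as $\rho\to\infty$.

**Lemma A.1.** *Suppose client $i$ can estimate $S$ within $\epsilon$ except with probability $\gamma$. Then $\mathrm{mmse}(S\mid T,X_i)\le2\epsilon^2+C_p\gamma^{1-1/p}$ for every $p>1$.*

*Proof.* Let $S'$ be a conditionally independent copy of $S$ given $(T,X_i)$. The mmse equals $\frac12\mathbb E(S-S')^2$, and $|S-S'|\le2\epsilon$ except with probability $2\gamma$. Apply Hölder's inequality, using $\operatorname{Var}S\le N^2$. ∎

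**Fixed points** Let $\mathcal Q$ be a nonempty compact convex subset of a Euclidean space. Let $F(y,Q)\in\mathcal Q$ be Borel in $y$ and continuous in $Q\in\mathcal Q$. Then there is a Borel map $Q(y)$ with $F(y,Q(y))=Q(y)$. This is Brouwer's theorem combined with the measurable maximum theorem (Aliprantis and Border, 2006, Chapter 18).

## B PROOFS

### B.1 Proof of Theorem 4.1

The map $X\mapsto-X$ preserves both the law of $X$ and the transcript, so $\mathbb E[X\mid T]=0$.

The variables $X_k-rX_i$, $k\ne i$, are centered and jointly independent of $X_i$. Let $H$ be their sum. By (3),
$$g^*=c\operatorname{Var}H,\qquad g_i=c\,\mathbb E\big[\mathbb E[H\mid T,X_i]^2\big].\tag{4}$$
Expanding $X_k=rX_i+(X_k-rX_i)$ gives
$$\mathbb E\Big[H\,X_i\sum_{k\ne i}X_k^2\Big]=2r\operatorname{Var}H>0.$$
So $H$ is correlated with a function of $(T,X_i)$, and $g_i>0$. ∎

### B.2 Proof of Theorem 4.2

Let $\mathbb P_0$ be the law under which the $X_k$ are independent standard normals, and let $W=\sum_{k<l}X_kX_l$. For random variables, $O(\cdot)$ refers to each fixed $L^p(\mathbb P_0)$ norm as $r\to0$, uniformly over protocols.

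The density $D=d\mathbb P/d\mathbb P_0$ satisfies $D=1+rW+O(r^2)$ and $1/D=O(1)$. For any $\sigma$-field $\mathcal F$, we have $1/\mathbb E_0[D\mid\mathcal F]\le\mathbb E_0[1/D\mid\mathcal F]=O(1)$. Bayes' formula therefore gives
$$\mathbb E[X_k\mid\mathcal F]=\mathbb E_0[X_k\mid\mathcal F]+r\operatorname{Cov}_0(X_k,W\mid\mathcal F)+O(r^2).\tag{5}$$

Under $\mathbb P_0$, the $X_k$ are independent given $T$. Let $m_k$ and $w_k$ be their conditional means and variances. For a zero-leak protocol, (5) with $\mathcal F=\sigma(T)$ reads
$$0=m_k+rw_k\sum_{l\ne k}m_l+O(r^2).$$
Thus $m_k=O(r)$, and substituting back gives $m_k=O(r^2)$. With $\mathcal F=\sigma(T,X_i)$ and $k\neq i$, (5) now gives $\mathbb E[X_k\mid T,X_i]=rw_kX_i+O(r^2)$. Since $w_k=\mathbb E_0[X_k^2\mid T,X_i]-m_k^2$,
$$\mathbb E[H\mid T,X_i]=r\,\mathbb E_0\Big[X_i\sum_{k\ne i}(X_k^2-1)\,\Big|\,T,X_i\Big]+O(r^2).$$

By Jensen's inequality and $D=1+O(r)$, the second moment of this variable under $\mathbb P$ is at most $2(N-1)r^2+O(r^3)$. Equality holds for the magnitude protocol. Now use (4), $\operatorname{Var}H=N-1+O(r)$ and $r=\rho/\tau+O((\rho/\tau)^2)$. ∎

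### B.3 Lower Bounds

Consider any protocols along a sequence $s\to\infty$. Let $X'$ be a conditionally independent copy of $X$ given $T$, and let primes denote functions of $X'$. We first show that accuracy forces the posterior to consist of narrow, well-separated clusters.

**Lemma B.1.** *Suppose $\mathrm{ex}_i=O(e^{-s\psi(\Delta)})$, and let $V=S-X_i$. For every $0<\Delta_0<\Delta$,*
$$\mathbb P\big(|X_i-X_i'|\le\Delta_0,\ |V-V'|>1/s\big)\to0.$$

*Proof.* Given $T$, let $\Lambda$ be the density of the law of $(X_i,V)$ with respect to the product of its marginals. By the rectangle property, $\Lambda(x,y)=e^{Jxy}f_1(x)f_2(y)$ for positive functions $f_1,f_2$. Hence
$$\Lambda(x,y')\Lambda(x',y)=\Lambda(x,y)\Lambda(x',y')\,e^{-J(x-x')(y-y')}.$$

Weighting by $\Lambda(X_i,V')$ makes $V'$ a conditionally independent copy of $V$ given $(T,X_i)$. Therefore
$$\mathbb E\big[(V-V')^2\Lambda(X_i,V')\big]=2\,\mathrm{mmse}(S\mid T,X_i).$$
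The same holds with $\Lambda(X_i',V)$. Averaging the two identities and applying the AM–GM inequality gives
$$2\,\mathrm{mmse}(S\mid T,X_i)\ge\mathbb E\Big[(V-V')^2\sqrt{\Lambda(X_i,V)\Lambda(X_i',V')}\;e^{-J(X_i-X_i')(V-V')/2}\Big].$$

Since $\Lambda$ is a density with respect to a probability measure, $\mathbb P(\Lambda(X_i,V)<1/s)\le1/s$. Also, $V-(N-1)X_i\to0$ in probability. So on the event in the lemma, outside a set of vanishing probability, both values of $\Lambda$ are at least $1/s$ and $|V-V'|\le(N-1)\Delta$.

There the integrand is at least $s^{-3}\exp(-s\frac{N-1}{2N}\Delta_0\Delta)$. By (3), the probability in the lemma is at most $Cs^3\exp\big(-s\frac{N-1}{2N}\Delta(\Delta-\Delta_0)\big)+o(1)$. ∎

Next, a single cluster must be balanced by the remaining ones.

**Lemma B.2.** *Let $F$ be a standard normal function of $X$, and let $E$ be an event determined by $X$. Suppose $\mathbb E|\mathbb E[F\mid T]|\to0$ and $(F-F')1_E1_{E'}\to0$ in probability. Then $\mathbb E[|F|1_E]\le\frac12\mathbb E|F|+o(1)$.*

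*Proof.* Let $m_\pm=\mathbb E[\max(\pm F,0)1_E\mid T]$. Then
$$m_++m_-=|m_+-m_-|+2\min(m_+,m_-)\le|\mathbb E[F\mid T]|+\mathbb E[|F|1_{E^c}\mid T]+2\sqrt{m_+m_-}.$$
By conditional independence, $\mathbb E[m_+m_-]\le\mathbb E[(F-F')^21_E1_{E'}]$. This tends to zero because the fourth moments are bounded. Taking expectations gives $\mathbb E[|F|1_E]\le\mathbb E[|F|1_{E^c}]+o(1)$. ∎

**Proposition B.3.**

(a) *If $\mathrm{leak}_1\to0$ and $\mathrm{ex}_1=O(e^{-s\psi(\Delta)})$, then $\Delta\le2\sqrt{2\ln2}$.*

(b) *If $\mathrm{leak}_i^2=o(1/s)$ and $\mathrm{ex}_i=O(e^{-s\psi(\Delta)})$ for $i=1,2$, then $\Delta\le2q$.*

*Proof.* Fix $0<2h<\Delta_0<\Delta$.

(a) Take $F=X_1$ and $E=\{|X_1|<h\}$. By Lemma B.1, $(V-V')1_E1_{E'}\to0$ in probability. Since $V-(N-1)X_1\to0$, the same holds for $F-F'$. By (3), Lemma B.2 applies. It gives $1-e^{-h^2/2}\le\frac12$, so $h\le\sqrt{2\ln2}$.

(b) Take $F=\sqrt{s/2}\,(X_1-X_2)$ and $E=\{|X_1+X_2|<2h\}$. By (3), $\mathbb E|\mathbb E[F\mid T]|\to0$. On $E\cap E'$, outside a set of vanishing probability, $|X_i-X_i'|\le\Delta_0$ for $i=1,2$. Since $X_1-X_2=(S-X_2)-(S-X_1)$, Lemma B.1 gives $|F-F'|\le\sqrt{2/s}$ there, again up to vanishing probability.

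The variable $F$ is independent of $E$. Lemma B.2 therefore gives $\mathbb P(E)\le\frac12+o(1)$, so $h\le q$.

In both cases, let $2h\uparrow\Delta$. ∎

### B.4 Analysis of Algorithm 1

**Accuracy** Put $\hat X_1=X_1$. Every client recovers $X$ unless there is no alarm and the $\hat X_k$ disagree. In that case, let $\mathcal A$ be the set of clients with the largest $\hat X_k$. The average of $X_k$ over $\mathcal A$ exceeds the average over its complement by at least $\Delta-2\delta$.

For a fixed set $\mathcal A$, this difference is a centered normal variable with variance
$$\frac{N}{s|\mathcal A|(N-|\mathcal A|)}\le\frac N{s(N-1)}.$$
A union bound gives
$$\mathbb P(\text{failure})\le2^Ne^{-s\psi(\Delta-2\delta)}.\tag{6}$$

**Privacy** Let $K=K(X_1)$ and $U=(X_k-rX_1)_{k\ge2}$. If $|X_k-X_1|\le\delta$ for all $k$, the transcript equals the *ideal transcript* $T^\circ=(L,\text{no alarms},KU)$. The vector $U$ is symmetric and independent of $(X_1,L)$. Hence so is $KU$, and
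$$\mathbb E[X_1\mid T^\circ]=0,\qquad \mathbb E[X_k\mid T^\circ]=\mathbb E[K\mid L]\,KU_k\quad(k\ge2).\tag{7}$$
These identities also hold conditionally on $|X_1|\le A$, if $L$ is a list for that conditional law.

### B.5 Proof of Theorem 5.1

We have $\sum_i(u_i^*-u_i)=\sum_i(\mathrm{leak}_i^2+\lambda_i\mathrm{ex}_i)$ and $\psi(2q)=2q^2(N-1)/N$. If either infimum had a larger exponent along a subsequence, this would contradict Proposition B.3(b). It remains to construct zero-leak protocols whose exponents approach $\psi(2q)$.

#### B.5.1 A list with an unbiased label

Fix $A\ge4$ and define $h$ by $\int_0^h\varphi=\int_h^A\varphi$. Then $2/3<h<q$, and $h\to q$ as $A\to\infty$.

**Lemma B.4.** *A standard normal variable conditioned to lie in $[-A,A]$ has a three-point list $L\subset[-A,A]$ with gap $2h$ and $\mathbb E[K\mid L]=0$.*

*Proof.* For $0<x<h$, let $\kappa(x)=\varphi(2h-x)/\varphi(x)=e^{-2h(h-x)}$. Define $z=z(x)$ by
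$$\int_{2h}^{z}\varphi=\int_0^x(1-\kappa)\varphi.$$
By the definition of $h$, $z$ increases from $2h$ to $A$.

We claim that $z\ge2h+x$. This is equivalent to $d(x):=\int_0^x\varphi-\int_{2h-x}^{2h+x}\varphi\ge0$. We have $d(0)=0$ and $d(h)=\int_{3h}^A\varphi>0$. The ratio $d'(x)/\varphi(x)=1-2e^{-2h^2}\cosh(2hx)$ is decreasing, so $d$ attains its minimum at an endpoint. This proves the claim.

Give $x$ a random *partner* $y$. With probability $\kappa$, let $y=x-2h$. Otherwise let $y\in\{-z,z\}$, with conditional mean
$$m=-x+\frac{2(h-x)}{e^{2h(h-x)}-1}.$$
This choice gives $\mathbb E[y\mid x]=-x$. It is possible because $m>-x>-z$ and, using $e^t-1\ge t+t^2/2$,
$$m+x\le\frac1{h(1+h^2-hx)}\le2(h+x)\le z+x.$$
The middle inequality holds because $2h(h+x)(1+h^2-hx)$ is concave in $x$ and exceeds $1$ at $x=0$ and $x=h$.

The partner takes the values $-z,\ x-2h,\ z$, and only $z$ lies above its mean $-x$. So its law is a mixture of two laws with mean $-x$, supported on $\{-z,z\}$ and $\{x-2h,z\}$. Let $L$ consist of $x$ and the selected pair. Its points are at least $2h$ apart, and $x$ is the middle one. For $-h<x<0$, reflect the construction.

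Now draw $x$ with density proportional to $\varphi$ on $(-h,h)$. By the definitions of $\kappa$ and $z$, the partner has density proportional to $\varphi$ on $\{h<|y|<A\}$. Toss a fair sign $K$, and set $Z=x$ if $K=1$ and $Z=y$ otherwise. Then $Z$ has the required law, $\mathbb E[Z\mid L]=0$ and $\mathbb E[K\mid L]=0$. ∎

#### B.5.2 A finite version of Algorithm 1

Fix $0<\delta<h/2$ and put $\theta=\delta^2/64$. Let $\Pi$ be Algorithm 1 with the list of Lemma B.4 and two roundings. The points of $L$ are rounded down to multiples of $e^{-2s}$, and the messages in step 3 are rounded down to multiples of $e^{-s}$. We use $\Pi$ on the event
$$E_0=\{|X_1|\le A,\ |X_k|<A+4\text{ for all }k\}.$$

After padding, $\Pi$ has a fixed speaking order and fixed finite alphabets. Let $\mathcal T$ be the product of these alphabets. As in (6), on $E_0$ every client recovers $S$ within $Ne^{-s}$, outside an event of probability at most $2^Ne^{-s\psi(2h-3\delta)}$.

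For $t\in\mathcal T$, let $b_0(t)=\mathbb E[X\,1_{E_0}1\{\Pi\text{ outputs }t\}]$. We claim that
$$\sum_tb_0(t)=0,\qquad\sum_t\|b_0(t)\|\le Ce^{-2\theta s}.\tag{8}$$
The first identity holds because $E_0$ is symmetric.

For the second, suppose $|X_1|\le A$. Then $E_0$ holds and $\Pi$ outputs the rounding of $T^\circ$, unless one of the following occurs.

- Some $|X_k-X_1|$ exceeds $\delta/2$. By (2), this has probability at most $Ce^{-4\theta s}$.
- Some $U_k\in[-1,1]$ is within $e^{-2s}$ of a multiple of $e^{-s}$. The density of $U_k$ is at most $\sqrt s$, so this has probability at most $C\sqrt s\,e^{-s}$.

By (7), $\mathbb E[X\mid T^\circ,|X_1|\le A]=0$. Hence $\sum_t\|b_0(t)\|$ is at most twice the integral of $\|X\|$ over these two events. The Cauchy–Schwarz inequality gives (8).

#### B.5.3 The protocol

Let $M=N\lceil2/\theta\rceil$. Define intervals $I_j$ and disjoint *zones* $\mathcal Z_j\supset I_j$ by $I_0=[0,A]$, $\mathcal Z_0=[0,A+4)$ and
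$$I_j=[A+9j,\,A+9j+1],\qquad \mathcal Z_j=(A+9j-4,\,A+9j+5)\qquad(1\le j\le M).$$
Client $k$ is *in zone $j$* if $|X_k|\in\mathcal Z_j$. For $j\ge1$, let $\eta_j=\mathbb P(X_1\in I_j)$, which does not depend on $s$. Let $G_j$ be the law of $X$ given $X_1\in I_j$, and let $G=G_1\otimes\dots\otimes G_M$.

*Stage 1.* Client 1 announces whether $|X_1|\in\bigcup_{j\ge0}I_j$. If not, the clients run the magnitude protocol and stop.

*Stage 2.* For each $j=1,\dots,M$, the clients in turn broadcast the coordinates of a vector $Y^j\in\mathbb R^N$. A client $k$ in zone $j$ sends $Y^j_k=|X_k|$. Any other client draws $Y^j_k$ from its conditional law under $G_j$, given $Y^j_1,\dots,Y^j_{k-1}$. The protocol stops unless $Y=(Y^1,\dots,Y^M)$ is *good*, as defined below.

*Stage 3.* The clients produce a string $t\in\mathcal T$ in the speaking order of $\Pi$. Clients in zone $0$ follow $\Pi$. A client in zone $j\ge1$ with sign $\pm$ draws each of its symbols from a law $Q_j^\pm$ on $\mathcal T$, conditioned on the symbols so far. A client in no zone sends default symbols. The laws $Q=(Q_j^\pm)$ have full support, depend on $Y$, and are chosen below.

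Let $B$ be the event that some $|X_k-X_1|\ge4$. By (2), $\mathbb P(B)\le Ce^{-4s}$. The event that Stage 2 is reached splits into three kinds of events.

- On $E_0$, all clients are in zone $0$. Then $Y$ has law $G$ and is independent of $X$.
- On $E_j^\pm$, all clients are in zone $j\ge1$ with sign $\pm$. Then $X=\pm Y^j$, and $\mathbb P(E_j^\pm,Y\in dy)=\eta_j\,1\{y^j\in\mathcal Z_j^N\}\,G(dy)$.
- The remaining event $E_*$ is contained in $B$.

Each $|X_k|$ enters at most one coordinate of $Y$, and the other coordinates are drawn from densities. So the law of $Y$ has a Lebesgue density supported on $\prod_j(I_j\times\mathbb R^{N-1})$, where the density of $G$ is positive. We may therefore write
$$\mathbb P(E_*,X\in dx,Y\in dy)=\nu_y(dx)\,G(dy).$$
Stages 1 and 2 depend on the data only through magnitudes, so $\nu_y$ can be taken symmetric under $x\mapsto-x$.

Split $y^1,\dots,y^M$ into $\lceil2/\theta\rceil$ blocks of $N$ vectors. Call $y$ *good* if:

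1. $y^j\in\mathcal Z_j^N$ for all $j$;
2. $\int\|x\|\,\nu_y(dx)\le e^{-s}$;
3. some block forms a matrix whose inverse has operator norm at most $e^{\theta s}$.

**Lemma B.5.** $G(y\text{ is not good})\le Ce^{-s}$.

*Proof.* Condition 1 fails with probability at most $\sum_j\mathbb P(B)/\eta_j$. Since $\mathbb E[\|X\|1_B]\le Ce^{-2s}$, Markov's inequality shows that condition 2 fails with probability at most $Ce^{-s}$.

If a block violates the bound in condition 3, one of its vectors is within $\sqrt Ne^{-\theta s}$ of the span of the others. Under $G$, the vectors are independent, with densities at most $Cs^{N/2}$. Condition 1 confines them to a fixed bounded set. So a given block satisfies condition 1 and violates the bound with probability at most $Cs^{N/2}e^{-\theta s}\le e^{-\theta s/2}$. All blocks do so with probability at most $e^{-s}$. ∎

#### B.5.4 Exact cancellation of the leak

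If the protocol stops in Stage 1 or 2, then $\mathbb E[X\mid T]=0$ by symmetry. Now fix a good $y$. Let $P_Q(t\mid x)$ be the probability that Stage 3 outputs $t$ when $X=x$, and put
$$b_*^Q(t)=\int x\,P_Q(t\mid x)\,\nu_y(dx).$$
Summing over $E_0$, $E_*$ and the $E_j^\pm$, we see that the posterior mean of $X$ vanishes at the transcript $(y,t)$ if
$$b_0(t)+b_*^Q(t)+\sum_{j=1}^M\eta_j\big(Q_j^+(t)-Q_j^-(t)\big)y^j=0.\tag{9}$$

Let $\mathcal Q$ be the compact convex set of families $Q$ with all probabilities at least $1/(2|\mathcal T|)$. On $\mathcal Q$, the map $Q\mapsto b_*^Q$ is continuous by dominated convergence. Symmetry of $\nu_y$ and condition 2 give $\sum_tb_*^Q(t)=0$ and $\sum_t\|b_*^Q(t)\|\le e^{-s}$.

Using the first block that satisfies condition 3 as a basis, write
$$b_0(t)+b_*^Q(t)=\sum_j\eta_j\,a_j(t)\,y^j,$$
with $a_j=0$ outside that block. By (8), $\sum_ta_j(t)=0$. Moreover, uniformly in $y$ and $Q$,
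$$\|a_j\|_1:=\sum_t|a_j(t)|\le Ce^{\theta s}\big(e^{-2\theta s}+e^{-s}\big)\le1.$$
Define
$$\widetilde Q_j^\pm(t)=\max\big(\mp a_j(t),0\big)+\frac{1-\|a_j\|_1/2}{|\mathcal T|}.$$

These are probability vectors, $\widetilde Q\in\mathcal Q$, and $\widetilde Q_j^+-\widetilde Q_j^-=-a_j$. The map $(y,Q)\mapsto\widetilde Q$ is Borel in $y$ and continuous in $Q$. Let $Q(y)$ be a Borel fixed point, as in Appendix A. It satisfies (9) for every $t$, so the protocol is zero-leak.

#### B.5.5 Accuracy

Assume that $B$ does not occur. If the protocol stops in Stage 1, then $|X_1|>4$. All signs then agree, and every client recovers $X$.

Otherwise each client's zone and sign tell it which of $E_0$ and $E_j^\pm$ holds. On $E_j^\pm$, it reads off $X=\pm Y^j$. On $E_0$ with $Y$ good, the clients run $\Pi$.

Thus every client recovers $S$ within $Ne^{-s}$, except with probability at most
$$Ce^{-s}+2^Ne^{-s\psi(2h-3\delta)}.$$
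Since $\psi(2q)<2q^2<1$, the second term dominates. Lemma A.1, with $p$ arbitrarily large, gives $\max_i\mathrm{ex}_i\le e^{-s\psi(2h-3\delta)+o(s)}$. Letting $\delta\to0$ and $A\to\infty$ completes the proof. ∎

### B.6 Proof of Theorem 6.1 and Corollary 6.2

Put $h=\sqrt{2\ln2}$, so that $\psi(2h)=\frac{N-1}N\ln16$. Constraint (1) implies $\mathrm{leak}_1^2\le\lambda_1/(\rho+\tau)\to0$. The lower bound therefore follows from Proposition B.3(a).

**Lemma B.6.** *A standard normal variable has a two-point list with gap $2h$ and $\mathbb E\big[\mathbb E[K\mid L]^2\big]\le1-2/\pi$.*

*Proof.* For $0<u<1$, let $a=\sqrt{-2\ln u}$ and $b=\sqrt{-2\ln(1-u)}$. Draw $u$ with density $(1/a+1/b)/\sqrt{2\pi}$ and let $L=\{-b,a\}$. Set $Z=a$ with probability $b/(a+b)$ and $Z=-b$ otherwise, and let $K$ be the sign of $Z$. A change of variables shows that $Z$ is standard normal. By construction, $\mathbb E[Z\mid L]=0$.

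For $|t|\le h$,
$$e^{-(h+t)^2/2}+e^{-(h-t)^2/2}=e^{-t^2/2}\cosh(ht)\ge1.$$
Indeed, the logarithm of the middle expression is concave in $t^2$, and equals $0$ at $t=0$ and $\ln(17/16)$ at $t=h$. Now $e^{-a^2/2}+e^{-b^2/2}=1$. If $a+b<2h$, increasing $a$ to $2h-b$ would contradict the display. So $a+b\ge2h$.

Finally, $\int_0^1(a+b)\,du=\sqrt{2\pi}$, and Jensen's inequality gives
$$1-\mathbb E\big[\mathbb E[K\mid L]^2\big]=\mathbb E\frac{4ab}{(a+b)^2}=\frac4{\sqrt{2\pi}}\int_0^1\frac{du}{a+b}\ge\frac2\pi.\qquad∎$$

Run Algorithm 1 with this list, after choosing publicly and uniformly at random who plays client 1. By (6) and Lemma A.1, $\mathrm{ex}_i\le e^{-s\psi(2h-2\delta)+o(s)}$. In particular, $g_i=(1+o(1))\frac{N-1}{N\rho}$.

By (7) and $\operatorname{Var}U_k=1-r^2\le2/s$,
$$\mathbb E\big[\mathbb E[X_i\mid T^\circ]^2\big]\le\frac{N-1}N\cdot\frac2s\Big(1-\frac2\pi\Big).$$
Replacing $T^\circ$ by $T$ changes the left side by $o(1/s)$. To see this, clip $X_i$ to $[-s,s]$, which changes it by $o(1/s)$ in $L^2$. For the clipped variable, the two values of mmse differ by at most $4s^2\,\mathbb P(T\ne T^\circ)$. This is exponentially small by (2).

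Since $v/s=1/\rho$, we obtain
$$\mathrm{leak}_i^2\le\Big(2-\frac4\pi+o(1)\Big)\frac{N-1}{N\rho}.\tag{10}$$
So (1) holds for large $\rho$ whenever all $\lambda_i>2-4/\pi$. Letting $\delta\to0$ proves Theorem 6.1.

For Corollary 6.2, the lower bounds are the two parts of Proposition B.3. The upper bounds come from the zero-leak protocol and from the protocol above, since the right side of (10) is eventually below $1/\rho$. ∎

## C ANALYSIS OF A DIFFERENT PRIVACY LOSS

Suppose the observer already knows $\mu$. The corresponding privacy loss is
$$\widetilde{\mathrm{leak}}_i^2=\frac1n\sum_j\mathbb E\big[\mathbb E[x_i^j-\mu\mid T,\mu]^2\big].$$
The following result uses the standard van Trees argument for interactive protocols (compare Barnes et al., 2020).

**Theorem C.1.** *For every protocol, there is a Gaussian protocol, with $\alpha_k\in[0,\infty]$, in which no client has a larger $\mathrm{err}_i$ or a larger $\widetilde{\mathrm{leak}}_i$.*

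*Proof.* Let $e_k=\mathbb E[\bar x_k-\mu\mid T,\mu]$ and $\beta_k=\rho^2\,\mathbb Ee_k^2\in[0,\rho]$. The Gaussian protocol with these $\beta_k$ has squared leaks $\beta_k/\rho^2$ and squared errors $1/(\tau+\rho+\sum_{k\ne i}\beta_k)$. By Jensen's inequality, the given protocol leaks at least as much.

To compare errors, let
$$\Psi=\rho\sum_k(\bar x_k-\mu)-\tau\mu=(N\rho+\tau)\big(\mathbb E[\mu\mid X]-\mu\big).$$
Client $i$'s optimal estimate $\hat\mu_i$ satisfies $\mathbb E[(\hat\mu_i-\mu)\Psi]=1$. Given $(T,\mu)$, the $\bar x_k$ are independent by the rectangle property. Hence
$$\mathbb E[\Psi\mid T,\mu,\bar x_i]=\rho(\bar x_i-\mu)+\rho\sum_{k\ne i}e_k-\tau\mu.$$
The summands are orthogonal, since $\mathbb E[\mu e_k]=0$ and $\mathbb E[e_ke_l]=\mathbb E[(\bar x_k-\mu)(\bar x_l-\mu)]=0$ for $k\ne l$. As $\hat\mu_i-\mu$ is a function of $(T,\mu,\bar x_i)$, the Cauchy–Schwarz inequality gives
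$$1\le\mathrm{err}_i^2\Big(\tau+\rho+\sum_{k\ne i}\beta_k\Big).\qquad∎$$
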